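# Thouless times of interacting many-body quantum systems at fixed local dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L\to\infty$ Haar random subsystems of fixed dimension $N$, coupled by independent random phase factors whose distribution is fixed, non-constant and has nonzero mean. For this ensemble Fritzsch and Kieler extrapolated from $N\to\infty$ a formula for the spectral form factor, with a Thouless time $t_*\propto L$. We prove their formula for every $N\ge4$, from the Heisenberg time of the subsystems up to times exponential in $L$. We then establish two limits of this description. First, the fluctuations relax later than the mean. For $N\geq3$ every fixed moment takes its random matrix value from $2t_*$ up to exponential times, and the factor two cannot be lowered. Second, the formula fails for qubits. There the ramp is doubled and, beyond $2t_*$, carries an explicit even–odd correction.

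## I. Introduction

A chaotic quantum system is expected to share its spectral correlations with a random matrix, but only on sufficiently small energy scales. The spectral form factor resolves these scales in time. It joins the linear ramp of the circular unitary ensemble (CUE) at the Thouless time. In many-body systems, controlled derivations of the ramp usually rely on infinite local dimension [3] or on special structure such as dual unitarity [4,5].

One of the simplest generic models is the random matrix transition ensemble (RMTE) [2]. Fritzsch and Kieler [1] extended it to $L$ subsystems of dimension $N$ and computed its form factor for $N\to\infty$ at fixed time. They extrapolated the result to finite $N$ and later times, obtained a Thouless time $t_*$ linear in $L$, and expected these results to persist for large $L$ if $N$ is large enough. They also argued that the higher moments become those of the CUE at about the same time.

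Later field-theoretic [6] and semiclassical [7] treatments of coupled chaotic systems again assume large subsystems. At finite local dimension, models with completely random phases have been treated to the first two orders in time [8,9], without a bound on the remaining pairings of paths. Non-Gaussian fluctuations before the ramp have been studied in local circuits [10]. To our knowledge, the extrapolation of Ref. [1] has not been proved or delimited at any fixed $N$.

In this work we do both, at fixed coupling strength and for $L\to\infty$. We prove the extrapolated form factor for all $N\ge4$ and times $N\le t\le e^{cL}$. When $N$ is large enough for a given moment, we obtain that moment in the same range and find that it has its own Thouless time. For every $N\ge3$ all moments have relaxed at $2t_*$. A matching lower bound shows that no smaller multiple of $t_*$ suffices. Finally, we solve the case $N=2$ after $2t_*$ and find that the extrapolation fails there.

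The proof bounds every diagram of a cumulant expansion. Collapsing ladders and summing along spanning trees are familiar from random band matrices [11], as is the use of two disjoint spanning networks [12]. We combine these ideas with the decay of Hellinger overlaps of product measures [13]. Two spanning trees define two probability distributions for each subsystem, and their overlap loses a constant factor at each defect of a ladder.

Sections II and III introduce the ensemble and state the results. Section IV sets up the expansion, and Sec. V evaluates it. The lower bound is proved in Sec. VI and the qubit formula in Sec. VII. The estimates on individual diagrams are given in the appendices.

## II. Random Matrix Transition Ensemble

The Floquet operator acts on a space of dimension $D=N^L$ and reads
$$
\mathcal U=\mathcal U_{\rm c}\,\mathcal U_0,\qquad \mathcal U_0=u_1\otimes\cdots\otimes u_L,\qquad \mathcal U_{\rm c}=\operatorname{diag}(\omega_I).
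$$
The $u_l$ are independent Haar unitaries of dimension $N$. The $D$ factors $\omega_I=e^{i\epsilon\xi_I}$ are i.i.d., independent of the $u_l$, and their law does not depend on $L$. We put $\chi=\mathbb E\,\omega_I$ and $p=|\chi|^2$, and **assume throughout that $0<p<1$**.

This includes the uniform phases of Ref. [1] for $0<\epsilon<1$. We speak of *Cauchy phases* if $\mathbb E\,\omega_I^j=\chi^j$ for all $j\ge1$. This is the wrapped Cauchy law, the unitary analogue of the Lloyd model [14].

We use the following theorem of Rains [15]. For Haar distributed $u$, the spectrum of $u^s$ is distributed as the union of the spectra of $\min(s,N)$ independent Haar unitaries. Their dimensions $n_b$ sum to $N$ and differ by at most one. In particular, for $s\ge N$ the eigenvalues are independent and uniform. Hence
$$
\mu_m=\mathbb E|\operatorname{tr}u^s|^{2m}\qquad(s\geq N)
$$
does not depend on $s$. We have $\mu_1=N$ and $\mu_2=2N^2-N$, and $\mu_m^{1/m}$ increases strictly to $N^2$.

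Constants may depend on $N$, the order of the moment and the law of the phases, but never on $L$ or $t$. All $o(1)$ terms refer to $L\to\infty$ and are uniform in the stated range of $t$.

## III. Spectral Form Factor and Its Moments

For $t\ge1$ let $F=\operatorname{tr}\mathcal U^t$, $K_m(t)=\mathbb E|F|^{2m}$ and $K=K_1$. For $N\le t\le D$ the extrapolated form factor and the Thouless time of Ref. [1] are
$$
K(t)\approx p^tD+(1-p^t)\,t,\qquad t_*=\frac{L\ln N}{\ln(1/p)} .\tag{1}
$$
Note that $p^{t_*}D=1$. On the ramp, the CUE moments are $m!\,t^m$ to leading order.

**Theorem 1.** *Let $N\ge3$ and $m\ge1$. There is $c>0$ such that*
$$
K_m(t)=(1+o(1))\left[p^{mt}\mu_m^L+m!\,t^m\right]\tag{2}
$$
*in each of the following cases:*

- *(a) $2t_*\le t\le e^{cL}$;*
- *(b) $N\le t\le e^{cL}$ and $N\ge N_0(m)$, where $N_0(1)=4$ and $N_0(m)$ is finite and depends only on $m$;*
- *(c) $N\le t\le e^{cL}$ and the phases are Cauchy.*

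For $m=1$, case (b) proves Eq. (1) with vanishing relative error. In case (a) the first term of Eq. (2) is at most one, so the moment has its CUE value. In cases (b) and (c) the $m$-th moment reaches that value, within any fixed relative tolerance, at the time
$$
t_m=\frac{L\ln\mu_m}{m\ln(1/p)}-\frac{\ln L}{\ln(1/p)}+O(1).
$$
Already $t_2$ exceeds $t_1$ by an amount proportional to $L$. The next result shows that the threshold in case (a) is optimal for every admissible phase distribution.

**Theorem 2.** *Let $N\ge2$ and $1<a<2$. There is $m=m(N,a)$ such that $K_m(t)\ge2^L$ for all large $L$ and all $t_*\le t\le at_*$.*

The restriction $N\geq3$ in Theorem 1 cannot be removed either.

**Theorem 3.** *Let $N=2$. There is $c>0$ such that, for $2t_*\le t\le e^{cL}$,*
$$
K(t)=(1+o(1))\,2t\,\exp\!\left(\frac{\gamma_tL}{t}\right),\qquad
\gamma_t=\frac{1}{1-p^2}\begin{cases}1,&t\text{ even},\\ p^2,&t\text{ odd}.\end{cases}
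$$

Thus for qubits the approach to the ramp is algebraic in $t$, whereas Eq. (1) predicts an exponential approach.

## IV. Expansion in Diagrams

In this section we fix the subsystems and average over the phases only. We denote this average by $\mathbb E_{\rm c}$ and put $M=\mathbb E_{\rm c}F$.

Insert $\omega_I=\chi+\hat\omega_I$ at each of the $t$ time steps of $F$, and call a time *marked* if $\hat\omega$ is chosen. A *diagram* with $r$ circles consists of the following data:

- $r$ copies of $\mathbb Z_t$, each representing $F$ or $\bar F$ and each carrying at least one mark;
- a partition of all marks into blocks of size at least two.

The blocks are the vertices of a graph. The segments between consecutive marks are its directed edges, with lengths $s_e$. All degrees are even and at least four. We always require the graph to be connected.

By the formula for cumulants of products [16], a joint cumulant of $r$ factors $F$ or $\bar F$ equals $\sum_Ga_GW_G$, summed over diagrams. For $r=1$ the term $\chi^t\operatorname{tr}\mathcal U_0^t$ must be added. Here
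$$
W_G=\prod_{l=1}^Lw_G(u_l),\qquad w_G(u)=\sum_{i:\,\text{vertices}\to\{1,\dots,N\}}\ \prod_{e=(x\to y)}(u^{s_e})_{i(x)i(y)},
$$
with conjugated entries on the circles of $\bar F$. The coefficient $a_G$ contains $\chi$ or $\bar\chi$ for each unmarked time, and a cumulant of $\hat\omega$ and its conjugate for each block. For a block of size $j$ this cumulant has modulus at most $(2j)^j$. For $j=2$ the modulus is at most $1-p$.

A *rung* is a pair of edges with the following properties:

- they are the only edges between two distinct vertices of degree four;
- they do not form a cut of the graph;
- they have equal length and, unless $N=2$, equal direction.

A vertex is *inner* if it meets two rungs and both passages through it lead from one rung to the other. A *ladder* is a path of rungs joined by inner vertices. It is *regular* if one strand belongs to an $F$ and the other to an $\bar F$, and *anomalous* otherwise. The *complexity* $k$ is the number of marks at vertices that are not inner. Diagrams with $k=0$ are called closed ladders.

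**Lemma 4.** *The sum of $|a_G|$ over diagrams with $r$ given circles and complexity $k$ is at most $(2rt)^{4k}$ for $k\ge1$, and at most $2t$ for $k=0$.*

*Proof.* Let $k\ge1$. By connectedness every circle has a mark that is not inner. There are at most $(rt)^k$ choices of these marks and $(rt)^k$ partitions of them. Their cumulants contribute at most $(2rt)^k$.

These marks cut the circles into $k$ arcs. An arc containing inner marks forms a ladder with another arc of equal length. The matching of arcs and their relative directions can be chosen in at most $(3rt)^k$ ways. On a matched pair of arcs each interior time contributes $p$ if unmarked and at most $1-p$ if marked. The sum over inner marks is therefore at most one.

For $k=0$ the two strands are identified by one of at most $2t$ rotations or reflections, and the same summation applies. ∎

Let $P_s(i,j)=|(u^s)_{ij}|^2$, a doubly stochastic matrix. For $S\subset\mathbb Z_t$ with successive gaps $s_1,s_2,\dots$ write $P_S=P_{s_1}P_{s_2}\cdots$. The main estimate is proved in Appendices A and B.

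**Lemma 5.** *Fix $r_0$, $A$ and $\beta>0$. There are $c_0>0$, $n_0$ and an event $\Omega$, depending only on the $u_l$, with $\mathbb P(\Omega^c)\le e^{-AL}$, such that the following holds with $\lambda=e^{-c_0L}$. On $\Omega$, for $t\le e^L$ and all diagrams with at most $r_0$ circles:*

- *(a) $|W_G|\le D\lambda^{k+1}$;*
- *(b) $|W_G|\le\lambda^{1/2}$ if $G$ contains a ladder of $n_0$ rungs and is not a closed regular ladder;*
- *(c) $\prod_l\operatorname{tr}P_S(u_l)\le D^{3\beta}$ whenever $|S|\ge n_0$.*

Choose $k_0$ with $D\lambda^{k_0/2}\le1$ and put $n_1=2k_0(n_0+2)$. Call a diagram *short* if it has at most $n_1$ marks. Then
$$
\sum_{G\ \rm short}|a_G|\le Ct^{n_1}|\chi|^{rt}.\tag{3}
$$
A diagram that is not short either has $k\ge k_0$, and then $|W_G|\le\lambda^{k/2}$, or contains a ladder of $n_0$ rungs. Let $t\le e^{cL}$ with $c$ small. By Lemmas 4 and 5, all diagrams other than short ones and closed regular ladders together contribute $O(e_L)$, where $e_L=e^{-c'L}$ for some $c'>0$. The short ones contribute $O(e_L|\chi|^{rt}D)$.

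A closed regular ladder is specified by the set $S$ of marks on $F$ and by one of $t$ rotations. Its value is $\prod_l\operatorname{tr}P_S(u_l)$. For $N=2$ there are also $t$ reflections, and they have the same value. Indeed, every $2\times2$ unitary satisfies $u^T=dud^{-1}$ for a diagonal unitary $d$, and $d$ cancels around a closed path.

Put $\nu=1$ for $N\ge3$ and $\nu=2$ for $N=2$, and define
$$
R=\sum_{|S|>n_1/2}\pi(S)\prod_l\operatorname{tr}P_S(u_l),\qquad \pi(S)=p^{t-|S|}(1-p)^{|S|},\qquad \sigma^2=t+p^tD .
$$
Let $M'$ be the sum of the short diagrams with one circle. We have shown that, on $\Omega$,
$$
M=\chi^t\operatorname{tr}\mathcal U_0^t+M'+O(e_L),\qquad M'=O(e_L|\chi|^tD),\tag{4}
$$
$$
\mathbb E_{\rm c}|F-M|^2=\nu tR+O(e_L\sigma^2).\tag{5}
$$
All other cumulants of order $2\le r\le r_0$ are $O(e_L\sigma^r)$, because $|\chi|^{rt}D\le\sigma^r$.

## V. Exact Spectral Form Factor in the Many-Body Limit

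We now average over the subsystems and prove Theorem 1. Take $r_0=2m$ and $A>2m\ln N$. Since $|F|\le D$, the complement of $\Omega$ contributes $o(1)$. In this section $\|\cdot\|_q$ denotes the $L^q$ norm restricted to $\Omega$.

We first treat $R$. Call $S$ *typical* if at least $n=\lceil(1-p)^2t/2\rceil$ of its gaps have length one. By the bounded differences inequality, the other sets have total weight $O(e^{-c_pt})$, with $c_p>0$ depending only on $p$. Choose $\beta<1/7$ so small that $D^{3\beta}e^{-c_pt_*/2}\to0$. By Lemma 5(c), atypical sets then contribute $o(1)$ to $R$ for $t\ge t_*/2$.

Let $J$ be the matrix with all entries $1/N$, and let $\varrho=\|P_1-J\|\le1$. For typical $S$ we have $|\operatorname{tr}P_S-1|\le N\varrho^n$. We claim that, for $N\ge3$,
$$
\mathbb P(\varrho>1-x)=O(x^2).\tag{6}
$$
To see this, take real unit singular vectors $f,g$ for $\varrho$, orthogonal to the constants. They satisfy
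$$
\sum_{ij}P_1(i,j)(f_i-g_j)^2=2(1-\varrho)<2x .
$$
Two entries of $f$ differ by at least $N^{-1/2}$. Hence the bipartite graph of entries with $P_1(i,j)>9N^3x$ is disconnected. For $N\ge3$ the complete bipartite graph stays connected when a matching is removed. So some row or column has two entries at most $9N^3x$. Each row and column is uniform on the simplex, which gives Eq. (6).

It follows that $\mathbb E\varrho^n=O(t^{-2})$. For fixed $q$ and $t\ge t_*/2$,
$$
\mathbb E\prod_l(1+N\varrho_l^n)^q=\big(1+O(t^{-2})\big)^L\to1,
$$
and therefore $\|R-1\|_q\to0$. For $t<t_*/2$, Lemma 5(c) gives instead $t+tR\le2tD^{3\beta}=o(p^tD)$.

Define $b$ by $b^{2m}=p^{mt}\mu_m^L+t^m$. Then $\sigma=O(b)$, and in both time ranges
$$
\|tR-t\|_q=o(b^2).\tag{7}
$$

Next we treat the mean. We claim that
$$
\|M-\chi^t\operatorname{tr}\mathcal U_0^t\|_{2m}=o(b).\tag{8}
$$
In case (a) this follows from Eq. (4), because $|\chi|^tD\le1$. In case (c) the difference vanishes, because $F$ is a polynomial in the $\omega_I$ and $\mathbb E\,\omega_I^j=\chi^j$. Case (b) uses the following estimate, proved in Appendix C.

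**Lemma 6.** *For $N\ge N_0(m)$ there is $\theta<\mu_m^{1/2m}$ such that $\mathbb E|w_G(u)|^{2m}\le\theta^{2m}$ for every diagram with one circle.*

Together with Eq. (3), this gives $\|M'\|_{2m}\le Ct^{n_1}|\chi|^t\theta^L$. This is $o(b)$ once $c$ is small enough, which proves Eq. (8).

Equation (8) implies
$$
\|M\|_{2m}^{2m}=p^{mt}\mu_m^L+o(b^{2m}),\qquad \|M\|_{2m-1}=o(b).
$$
The second statement holds because the $L^{2m-1}$ norm of $\operatorname{tr}u^t$ is a constant strictly smaller than its $L^{2m}$ norm.

Finally, expressing moments through cumulants gives, on $\Omega$,
$$
\mathbb E_{\rm c}|F|^{2m}=\sum_{j=0}^m\binom mj^2j!\,(tR)^j|M|^{2m-2j}+O(e_L)\big(|M|+\sqrt{tR}+\sigma\big)^{2m}.
$$
The error has mean $o(b^{2m})$. So does each term with $0<j<m$, by Hölder's inequality, Eq. (7) and the bound on $\|M\|_{2m-1}$. The terms $j=0$ and $j=m$ give Eq. (2). ∎

## VI. Lower Bound on the Thouless Time

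To prove Theorem 2 we consider samples in which every $u_l^t$ is close to a multiple of the identity. The point is that earlier powers need not be, so that no other diagram can cancel the term $\chi^t\operatorname{tr}\mathcal U_0^t$.

We first claim that there are $\delta_0,\rho_0>0$, depending only on $N$, such that for large $t$ and all $1\le s<t$,
$$
\mathbb P\Big(\max_{ij}|(u^s)_{ij}|\le1-\delta_0\ \Big|\ \text{spectrum of }u^t\Big)\ge\rho_0.\tag{9}
$$
The eigenvalues $z$ of $u$ have density $|\Delta(z)|^2/N!$, where $\Delta$ is the Vandermonde determinant, and $z^t$ is uniform. Given $z^t$, each of its $t^N$ preimages therefore has probability $t^{-N}|\Delta(z)|^2/N!$.

For a uniformly chosen preimage, $z_1^s$ is uniform on a regular polygon with at least two vertices and is independent of $z_2$. Thus $|z_1^s-z_2^s|\ge1$ with probability at least $1/2$. Such a preimage also becomes uniform on the torus as $t\to\infty$. Hence $|\Delta(z)|^2\ge\eta_1$ with probability at least $3/4$, for some $\eta_1(N)>0$. Under the true conditional law, $|z_1^s-z_2^s|\ge1$ therefore has probability at least $\eta_1/(4N!)$.

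A Haar conjugate of a non-scalar unitary almost surely has no entry of modulus one. Compactness of the set of spectra with $|z_1^s-z_2^s|\ge1$ now gives Eq. (9).

Choose $\eta>0$ so small that
$$
N-\eta>N(1-\rho_0\delta_0),\qquad e^\gamma:=(N-\eta)N^{-a/2}>1 .
$$
Let $\mathcal E$ be the event that $|\operatorname{tr}u_l^t|\ge N-\eta$ for all $l$. Its probability is $\rho^L$, with $\rho>0$ independent of $t\geq N$. Take $\Omega$ with $r_0=1$ and $A>\ln(1/\rho)$.

By Eq. (B3) below, every diagram with one circle satisfies $|w_G|\le N\max_{ij}|(u^s)_{ij}|$ for some $s<t$ depending only on $G$. The subsystems remain independent given $\mathcal E$. Equations (3) and (9) therefore give
$$
\mathbb E\big[|M'|\ \big|\ \mathcal E\big]\le Ct^{n_1}|\chi|^tD(1-\rho_0\delta_0)^L=o\big(|\chi|^t(N-\eta)^L\big).
$$
For $t\le at_*$ we have $|\chi|^t(N-\eta)^L\ge e^{\gamma L}$. By Markov's inequality and Eq. (4), $|M|\ge e^{\gamma L}/2$ with probability at least $\rho^L/2$. Jensen's inequality yields
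$$
K_m(t)\ge\mathbb E|M|^{2m}\ge2^{-2m-1}\big(\rho\,e^{2m\gamma}\big)^L .
$$
Any $m$ with $\rho e^{2m\gamma}>2$ proves Theorem 2. ∎

## VII. Spectral Form Factor for Qubits

For $N=2$, the relation $u^T=dud^{-1}$ provides a hidden time-reversal symmetry, which is the origin of $\nu=2$. The same doubling occurs in the qubit model of Ref. [8]. Moreover Eq. (6) fails, so that nearly frozen and nearly flipping qubits affect the average.

Let $t\ge2t_*$, and take $\Omega$ and the typical sets as in Sec. V. Equations (4) and (5) give
$$
\frac{K(t)}{2t}=\sum_{S\ \rm typical}\pi(S)\,(1+\mathbb E\Lambda_S)^L+o(1),\qquad\Lambda_S=\prod_j\Lambda_{s_j},\tag{10}
$$
where $\Lambda_s=1-2P_s(1,2)$ is the second eigenvalue of $P_s$.

Up to a phase, $u\in SU(2)$ and $u_{11}=\sqrt{1-x}\,e^{i\psi}$, with $x$ uniform on $[0,1]$ and $\psi$ an independent uniform angle. Then
$$
\Lambda_s=1-2x\,\frac{\sin^2s\vartheta}{\sin^2\vartheta},\qquad\cos\vartheta=\sqrt{1-x}\,\cos\psi .
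$$
For typical $S$ we have $|\Lambda_S|\le|1-2x|^n$, and so $\mathbb E\Lambda_S=O(1/t)$. Since $L/t$ is bounded, it suffices to show that $t\,\mathbb E\Lambda_S-\gamma_t\to0$ in probability under $\pi$.

By the law of large numbers we may work along sets $S$ with two properties. The number of gaps of length $s$, divided by $t$, tends to $(1-p)^2p^{s-1}$. Also $t^{-1}\sum_js_j^2\to1/\alpha$, where $\alpha=(1-p)/(1+p)$. In particular $\max_js_j^2=o(t)$, and the number of odd gaps is $(\alpha+o(1))t$.

For $x\le1/2$ substitute $x=y/t$. At fixed $y$ and $\psi$,
$$
\Lambda_S\to\exp\Big(-2y\sum_{s\ge1}(1-p)^2p^{s-1}\frac{\sin^2s\psi}{\sin^2\psi}\Big)=\exp\Big(-\frac{2y(1-p^2)}{|1-pe^{2i\psi}|^2}\Big).
$$
Integrating over $y$ and averaging over $\psi$ gives $(1+p^2)/(2(1-p^2))$.

For $x>1/2$ substitute $1-x=y/t$. To leading order,
$$
\Lambda_s=\begin{cases}1-\dfrac{2y}{t}\,s^2\cos^2\psi,&s\text{ even},\\[6pt] -1+\dfrac{2y}{t}\,(\sin^2\psi+s^2\cos^2\psi),&s\text{ odd}.\end{cases}
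$$
The number of odd gaps has the parity of $t$. Hence
$$
(-1)^t\Lambda_S\to\exp\big[-2y(\alpha\sin^2\psi+\alpha^{-1}\cos^2\psi)\big].
$$
Integrating over $y$ and averaging over $\psi$ gives $1/2$.

In both regions the bound $|1-2x|^n\le e^{-(1-p)^2y}$ justifies dominated convergence. The two contributions add up to
$$
\frac{1+p^2}{2(1-p^2)}+\frac{(-1)^t}{2}=\gamma_t .
$$
Inserting this into Eq. (10) proves Theorem 3. ∎

## VIII. Conclusions

At fixed coupling with $0<p<1$, the extrapolated form factor of Ref. [1] is asymptotically exact in the many-body limit for every $N\ge4$ and $N\le t\le e^{cL}$. Its ramp persists for $N=3$ but not for $N=2$. For $N\geq3$, the smallest multiple of $t_*$ after which all moments agree with the CUE is exactly $2t_*$. The delay is caused by rare samples in which all subsystems nearly recur at the same time.

Some cases remain open. For general phases we have not determined the moments before $2t_*$ when $N<N_0(m)$. For the form factor with $N\ge3$ this leaves only $N=3$, which the estimate of Appendix C misses narrowly. We have not optimized $c$, and our results do not reach the Heisenberg time $D$.

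## Appendix A: Generic Subsystems

Extend the notation by $P_{-s}=P_s^T$ and $P_0=J$. For $V=u^s$ let $B_s(i,j)=V_{ij}^2$. If $N=2$, we also allow the second version $B_s(i,j)=V_{ij}V_{ji}$. In both cases $|B_s(i,j)|=P_s(i,j)$.

Call $u$ *$\delta$-good* for a set $\Sigma$ of at most seven positive lengths if the following hold.

- **(A1)** All entries of $P_s$ are at least $\delta$, for $s\in\Sigma$.
- **(A2)** $|P_s(i,j)-P_{s'}(i,j)|\ge\delta$ for $i\ne j$ and distinct $s,s'\in\Sigma\cup(-\Sigma)\cup\{0\}$, except for $s'=-s$ when $N=2$.
- **(A3)** The absolute row sums of $B_sB_{s'}$ are at most $1-\delta$, for $s,s'\in\Sigma$ and both factors of the same version.

**Lemma 7.** *The probability that $u$ is not $\delta$-good tends to zero as $\delta\to0$, uniformly in $\Sigma$.*

*Proof.* Each condition involves at most two powers of $u$. The eigenvalue density is bounded, so we may take the eigenvalues $z$ independent and uniform, with Haar eigenvectors. Replacing $z$ by a power, we may take the two lengths coprime.

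As coprime $s,s'$ satisfy $s+s'\to\infty$, the pair $(z^s,z^{s'})$ converges in law to two independent uniform points. Together with this limit, the laws in question form a compact family. It therefore suffices to show that, under each law, each condition holds almost surely for some $\delta>0$. By real analyticity we need only one example of nonvanishing for each condition. These examples also serve for the limiting law.

Condition (A1) is clear. For (A2), take $u=e^{i\tau H}$ with small $\tau$ and $H_{ij}\neq0$. Then $P_s(i,j)=s^2\tau^2|H_{ij}|^2+O(\tau^3)$ for $s\neq0$. This separates different values of $|s|$, and it separates $P_s$ from $J$. For $s'=-s$ and $N\ge3$, let $u^s$ be a cyclic permutation.

For (A3), the first row sum is below one as soon as $B_s(1,1)B_{s'}(1,1)$ and $B_s(1,2)B_{s'}(2,1)$ are linearly independent over $\mathbb R$. Take $H=(\sigma_x+\sigma_z)\oplus0$ with Pauli matrices $\sigma_x,\sigma_z$, and small $\tau>0$. The second product is then real and nonzero, and the first is not real. The other rows follow by symmetry. ∎

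Let $\Omega(\beta,\delta)$ be the event that, for every $\Sigma\subset[1,e^L]$, at most $\beta L$ subsystems fail to be $\delta$-good. If the probability in Lemma 7 is at most $\eta$, the complement of this event has probability at most $e^{7L}2^L\eta^{\beta L}$. For given $\beta$ and $A$, this is below $e^{-AL}/2$ when $\delta$ is small. We will take
$$
\Omega=\Omega(1/2,\delta_1)\cap\Omega(\beta,\delta_2).
$$

## Appendix B: Bounds on Diagrams

In this appendix we prove Lemma 5. All combinatorial choices depend only on $G$, so they are the same for every subsystem. An edge may be reversed by transposing its matrix.

### 1. Decomposition into pieces

Every cut of $G$ has an even number of edges, because $G$ is a union of closed walks. Fix a root vertex $o$. As long as some vertex set $X\not\ni o$ has exactly two boundary edges, choose such a set minimal under inclusion and perform the following *step*.

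Let $v,v'\in X$ be the ends of the boundary edges. Let $H_{ij}$ be the product of the entries on the edges inside $X$, summed over the indices in $X$ with $i(v)=i$ and $i(v')=j$. If the boundary edges carry matrices $A$ and $A'$, replace them and $X$ by one *effective* edge with matrix $AHA'$. This preserves $w_G$ and all remaining degrees.

The graph left after all $q$ steps is the *core*. We call the sets $X$ and the core *pieces*, and the edges of $G$ itself *original*.

The core is 4-edge-connected. By minimality, so is each $X$ once an auxiliary edge $vv'$ is added. By the theorem of Tutte and Nash-Williams [17], a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $j$ parts is crossed by at least $2(j-1)$ edges. In a 4-edge-connected graph at least $2j$ edges cross, so any two edges may be deleted first.

We may therefore prescribe one edge of $X$, or two edges of the core, and find edge-disjoint spanning trees $T_1,T_2$ of the piece that avoid them. The edges of a piece outside its trees are called *spare*. Counting edges shows that their total number is
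$$
h=q+2+\tfrac12\sum_x(\deg x-4).\tag{B1}
$$

Suppose that all edges of a piece carry contractions. Let $\phi_j$ be the product of the squared moduli of the entries on $T_j$. The squared moduli of a contraction have row and column sums at most one. Summing from the leaves, with the index of any one vertex fixed, gives
$$
\sum\sqrt{\phi_1\phi_2}\le\Big(\sum\phi_1\sum\phi_2\Big)^{1/2}\le1.\tag{B2}
$$
Thus the absolute row and column sums of $H$ are at most one, and $\|H\|\le1$. By induction all effective edges carry contractions, and $|w_G|\le N$.

The first piece has only original edges, and one of them is spare. If it has length $s$, we obtain
$$
|w_G|\le N\max_{ij}|(u^s)_{ij}|.\tag{B3}
$$

### 2. Additional factors

A *gain* is a place in this computation, involving at most seven lengths, at which a further factor $1-\delta'$ appears if $u$ is $\delta_1$-good for those lengths. Here $\delta'>0$ depends only on $N$ and $\delta_1$. Such factors can be pulled out of effective edges as scalars, so gains multiply. There are three kinds.

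**(i) Spare original edges.** By (A1), their entries have modulus at most $\sqrt{1-\delta_1}$.

**(ii) Defects.** Let $x,y$ be adjacent vertices of degree four, different from $v,v',o$, all of whose edges are original tree edges. Suppose that they are not joined by a rung. They are joined by one edge, or by two edges in different trees. These do not form a cut, by 4-edge-connectivity.

The joining edges therefore contribute $P_s$ to one of $\phi_1,\phi_2$ and $P_{s'}$ to the other, with $(s,s')$ as in (A2). Here $s'=0$ represents a missing edge, up to a constant.

Fix all indices other than $i(x)$ and $i(y)$. The factors of $\phi_1$ and $\phi_2$ that depend on these two indices are positive functions $f_1,f_2$. Their ratio is $P_s/P_{s'}$ times a function of $i(x)$ times a function of $i(y)$.

If this ratio were constant, $P_s$ and $P_{s'}$ would be diagonal rescalings of each other. Positive doubly stochastic matrices with this property coincide [18], contrary to (A2). Compactness of the set of matrices allowed by (A1) and (A2) gives
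$$
\sum_{i(x),i(y)}\sqrt{f_1f_2}\le(1-\delta')\Big(\sum f_1\sum f_2\Big)^{1/2}.
$$
For a family of disjoint, mutually non-adjacent pairs, perform these sums first. Then apply Cauchy–Schwarz to the remaining indices. Each pair yields a gain in Eq. (B2).

**(iii) Chains of cuts.** Call a step *thin* if $X$ is one vertex of degree four, with an effective loop and two original boundary edges. Its matrix $H$ is diagonal.

Suppose the loop of a thin step was itself created by a thin step. The two vertices are then joined by two original edges forming a cut. These edges lie on one circle and have opposite directions. The two diagonals are related by a matrix with entries $(u^s)_{ij}(u^{s'})_{ji}$, or by its conjugate.

The absolute row sums of this matrix are at most one. By (A2) they are at most $1-\delta_1^2/8$ for good $u$, unless $N=2$ and $s=s'$. In that case (A3) gives a gain from two consecutive such matrices on the same circle. Along a chain of cuts each circle occupies an interval. A chain of $\ell$ thin steps therefore yields at least $(\ell-1-r)/2$ gains.

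### 3. Counting the gains

In each $X$, prescribe an original edge as spare whenever there is one. Let $g\ge1$ be the total number of gains. We show that $k+1\le Cg$.

Make one step the child of another if its effective edge is used there, either inside $X$ or as a boundary edge. This defines a rooted forest. Every step falls into at least one of three classes:

- it has a gain of kind (i), as every leaf does;
- it has at least two children;
- it is thin.

There are no more branching steps than leaves, so $O(g)$ steps are not thin. The maximal chains of thin steps end in distinct children that are not thin, so there are $O(g)$ chains. By (iii), $q=O(g)$. At most $q$ spare edges are effective, and hence $h=O(g)$.

Call a vertex *special* if it is the root, has degree above four, or meets a spare edge or a boundary edge of some step. By Eq. (B1), the special vertices have total degree $O(g)$.

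Any edge that is not in a rung and avoids the special vertices defines a pair as in (ii). Each such pair meets or neighbours only boundedly many others. A greedy choice therefore selects a fixed fraction of them as gains. Thus only $O(g)$ edges lie outside rungs.

It remains to count the vertices that meet only rungs but are not inner. At such a vertex both passages turn back. Along a chain of rungs, two consecutive turning vertices enclose an entire circle, so each chain has at most $r+1$ of them. Every maximal chain is all of $G$ or ends at an edge outside the rungs. Altogether, $k+1\le Cg$.

On $\Omega(1/2,\delta_1)$ each gain occurs in at least $L/2$ subsystems. Hence $|W_G|\le D(1-\delta')^{gL/2}$. This proves Lemma 5(a) with $\lambda=(1-\delta')^{L/2C}$, where we take $C\ge1$.

### 4. Long ladders

Decrease $\beta$ so that $D^{3\beta}\le\lambda^{-1/2}$, and then fix $\delta_2$. Let $Q$ be a product of $n_0$ matrices $P_s$, and let $Q'$ be nonnegative with row and column sums at most one.

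Always $\operatorname{tr}QQ'\le N$. Condition (A1) gives $\|P_s-J\|\le1-\delta_2$ for good $u$. If $u$ is good for at least half of the factors, then
$$
\operatorname{tr}QQ'\le1+N(1-\delta_2)^{n_0/2}.
$$
On $\Omega(\beta,\delta_2)$ this condition fails for at most $2\beta L$ subsystems. For large $n_0$ we conclude that
$$
\prod_l\operatorname{tr}Q(u_l)Q'_l\le D^{3\beta}.\tag{B4}
$$
This proves Lemma 5(c).

Now suppose $G$ contains a regular ladder of $n_0$ rungs, and place the root at one end. No rung is a cut, so the whole ladder survives in the core. Prescribe the two edges of its first rung as spare, and include their squared moduli in $\phi_1$ and $\phi_2$, respectively.

Each tree contains one edge of every other rung of the ladder. Each $\phi_j$ is thus supported on a graph whose unique cycle runs through the entire ladder. Summing over all indices gives $\sum\phi_j\le\operatorname{tr}QQ'$, with $Q,Q'$ as above.

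Unless $G$ is a closed regular ladder, at least one gain remains:

- If $q\ge1$, or if some degree exceeds four, there is a further spare original edge.
- Otherwise, any edge outside the rungs gives a gain of kind (ii). No index is fixed now, so the pair may contain the root.
- If all edges lie in rungs, a turning vertex would make every rung anomalous. So $G$ would be a closed regular ladder.

Together with Eq. (B4), this gives $|W_G|\le D^{3\beta}\lambda\le\lambda^{1/2}$.

Finally suppose that the ladder is anomalous. Summing over its interior gives a product of $n_0$ matrices $B_s$, or the conjugate of such a product. The rest of $G$ is connected and has even degrees.

Mingo and Speicher [19, Theorem 6] show that the sum associated with a connected bridgeless graph of $N\times N$ contractions has modulus at most $N$. We apply this to the rest of $G$, with the two end indices pinned by loops carrying projections. Condition (A3) then gives
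$$
|W_G|\le N^{2L}(1-\delta_1)^{\lfloor n_0/2\rfloor L/2}\le\lambda^{1/2}
$$
for large $n_0$. This proves Lemma 5(b). ∎

## Appendix C: Diagrams with One Circle

To prove Lemma 6 we repeat the decomposition of Appendix B, now prescribing effective edges as spare whenever possible. Let $Z$ stand for any trace of a nonempty product of matrices $P_s$ with $s\ne0$.

We claim that the squared Hilbert–Schmidt norm of each effective edge is at most some $Z$. Let $e$ be the prescribed edge of $X$, with matrix $A_e$. Apply Cauchy–Schwarz to each $H_{ij}$ and use $\sum\phi_2\le1$. This gives
$$
\|H\|_{\rm HS}^2\le\sum\phi_1|A_e|^2 ,
$$
with the sum over all indices in $X$. If $e$ is effective, the right side is at most $\|A_e\|_{\rm HS}^2$. Otherwise all edges inside $X$ are original, and the sum is a trace $Z$ around the cycle of $T_1\cup e$. The claim follows by induction.

In the core, attach one prescribed edge to each tree. The same argument gives $|w_G|^2\le ZZ'$. A trace $Z$ either equals $\operatorname{tr}P_s$ or is at most $\|P_s\|_{\rm HS}\|P_{s'}\|_{\rm HS}$. By the inequalities of Hölder and Minkowski we may therefore take
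$$
\theta=N\sup_{s\geq1}\max\big(\|x\|_{2m},\|Y\|_{2m}\big),\qquad x=P_s(1,1),\quad Y=\sum_jP_s(1,j)^2 ,
$$
where the norms now refer to a single Haar unitary.

By conjugation invariance, $Y=x^2+(1-x)^2\sum_jd_j^2$. Here $(d_1,\dots,d_{N-1})$ is uniform on the simplex and independent of $x$. The Dirichlet moments give
$$
\mathbb EY^2=\mathbb E\Big[x^4+\frac4Nx^2(1-x)^2+\frac{4(N+4)}{N(N+1)(N+2)}(1-x)^4\Big].\tag{C1}
$$

By Rains's theorem, $(u^s)_{11}$ is a weighted sum of diagonal entries of independent Haar unitaries of dimensions $n_b$. The weights are Dirichlet distributed with parameters $n_b$. Writing $(a)_k$ for the rising factorial, we obtain
$$
\mathbb Ex^k=\frac{k!^2}{(N)_{2k}}\sum_{k_1+k_2+\dots=k}\ \prod_b\frac{(n_b)_{2k_b}}{k_b!\,(n_b)_{k_b}}\le\frac{k!}{\big(\frac{N+1}{2}\big)_k}.\tag{C2}
$$
The inequality follows from $(n)_{2j}/(n)_j\le4^j(n/2)_j$ and Vandermonde's identity.

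For general $m$ it follows that $\|x\|_{2m}\le4m/N$. Also
$$
\|Y\|_{2m}\le\|x\|_{2m}+(N-1)\|d_1\|_{4m}^2\le\frac{4m}N+\frac{16m^2}{N-1}.
$$
Thus $\theta=O(m^2)$ uniformly in $N$, whereas $\mu_m^{1/2m}\ge\sqrt N$. This proves the existence of $N_0(m)$.

For $m=1$ we need $N\,\mathbb Ex^2$ and $N\,\mathbb EY^2$ to stay below one. The first is at most $8N/((N+1)(N+3))$, which is below one for $N\ge4$. For the second, Eqs. (C1) and (C2) and the inequality $x(1-x)^2\le4/27$ give
$$
N\,\mathbb EY^2\le\frac{384N}{(N+1)(N+3)(N+5)(N+7)}+\frac{32}{27(N+1)}+\frac{4(N+4)}{(N+1)(N+2)} .
$$
This bound decreases for $N\ge7$ and is below $0.96$ at $N=7$. For the remaining dimensions we insert the exact moments (C2) into Eq. (C1). They no longer depend on $s$ once $s\ge N$. The rounded values of $N\,\mathbb EY^2$ are as follows.

| $N$ | $s=1$ | $2$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|---|---|
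| 4 | 0.686 | 0.715 | 0.776 | 0.873 | 0.873 | 0.873 |
| 5 | 0.595 | 0.610 | 0.639 | 0.686 | 0.752 | 0.752 |
| 6 | 0.524 | 0.532 | 0.548 | 0.573 | 0.609 | 0.655 |

Hence we may take $N_0(1)=4$. For $N=3$ and $s\geq3$ the same expression equals $76/75$, which is why this dimension is not included. ∎
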